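# Singular Value Pruning of Heavy-Tailed Networks: A Sharp Compressibility Threshold and the Loss of the Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide matrix with independent heavy-tailed entries is approximated well in Frobenius norm by any fixed fraction of its singular values. This has been proposed as an explanation for the success of low-rank pruning. We ask what the truncation does to the entries of the matrix, and answer this for symmetric $\alpha$-stable weights with $\alpha\in(1,2)$. At width $n$ and any fixed rank ratio $\kappa<1$, the discarded part is spread over $n^{2-o(1)}$ entries. This has two sharp consequences. (i) The relative $\ell_p$-compression error vanishes if and only if $p\ge 4\alpha/(2+\alpha)$. Below this threshold it diverges as an explicit power of $n$. (ii) Pruning the square layers of an $L$-layer ReLU network multiplies the size of its output by $n^{\lfloor (L-1)/2\rfloor(1/\alpha-1/2)+o(1)}$. The predicted label becomes asymptotically independent of the original one, even if 99% of the singular values are kept. The proofs rest on a delocalization estimate for the off-diagonal resolvent entries of heavy-tailed matrices.

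## 1 Introduction

Heavy tails offer an attractive explanation for the compressibility of neural networks. Most of the norm of a long heavy-tailed vector sits in a few coordinates (Gribonval et al., 2012), so most coordinates can be discarded. Barsbey et al. (2021) built a theory on this fact, for networks whose weights become independent with tail-index $\alpha<2$ as the width grows. Later work produced compressible networks by adding heavy-tailed noise to SGD (Wan et al., 2024), and proved output guarantees for node pruning when the weights leaving a neuron share a random scale (Lee et al., 2023).

The three pruning schemes of Barsbey et al. come with different guarantees. For magnitude and node pruning, their theorems control the entrywise $\ell_p$ error for every $p\ge\alpha$. For singular value pruning, the weights are controlled only at $p=2$. The missing range matters, because a layer with $\alpha$-stable weights responds to the $\ell_\alpha$ norm of its input.

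Existing results do not settle what happens in this range. The truncated SVD can be a poor entrywise approximation of specially constructed matrices (Song et al., 2017). On the other hand, there are conditions under which a random bulk component of a layer can be discarded harmlessly (Berlyand et al., 2026). The closest mathematical work concerns eigenvectors of symmetric stable matrices. For $\alpha\in(1,2)$, Bordenave and Guionnet (2013) proved that these are delocalized, and Aggarwal et al. (2021) proved complete delocalization. Louvaris (2022) treated singular vectors with small singular values. However, delocalized eigenvectors do not force a spectral truncation to be dense. The eigenvectors of a cycle are flat, yet its spectral projectors onto intervals decay like the inverse of the distance.

In this paper, we show that the gap in the guarantees is real and determine its size. Truncating the spectrum of a stable matrix creates an error that is almost as evenly spread as possible. This moves the compressibility threshold from $\alpha$ to $4\alpha/(2+\alpha)$. We then follow the error through a deep network, where it overwhelms the signal. Thus heavy tails make the Frobenius error of singular value pruning vanish, and they also cause it to erase the prediction.

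## 2 Preliminaries and Technical Background

**Notation.** For vectors and matrices, $\|\cdot\|_p$ is the entrywise $\ell_p$ (quasi-)norm and $\|\cdot\|=\|\cdot\|_2$. The operator norm is $\|\cdot\|_{\rm op}$. We write $1_SX$ for $X$ with its entries outside $S$ set to zero.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. We write $X\preceq Y$ if, for every $\varepsilon>0$, $X\le n^\varepsilon Y$ w.h.p. We write $X\approx Y$ if $X\preceq Y\preceq X$. Constants $c,C>0$ do not depend on $n$.

**Networks with stable weights.** For $L\ge3$ and $\phi(u)=\max(u,0)$, let
$$f(\mathbf x)=W_L\,\phi(W_{L-1}\,\phi(\cdots\phi(W_1\mathbf x))).$$
The input dimension $d_X$ and the output dimension $d_Y$ are fixed, and every hidden layer has width $n$. The predicted label is the index of the largest output. We assume the following throughout.

**H1.** *All weights are independent copies of a symmetric $\alpha$-stable variable $\xi$, with $\alpha\in(1,2)$.*

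This is the model of Corollary 1 of Barsbey et al. (2021), with a common tail-index. By homogeneity, layer-dependent scales would change nothing below. We give $\xi$ the Lévy measure $\Pi(da)=\frac\alpha2|a|^{-1-\alpha}da$, so that $\mathbb P(|\xi|>u)\sim u^{-\alpha}$, and we set
$$\gamma:=\frac1\alpha-\frac12,\qquad p_\alpha:=\frac{4\alpha}{2+\alpha}\in(\alpha,2).$$

**Singular value pruning.** Fix $\kappa\in(0,1)$. For an $n\times n$ layer $W$, let $\widehat W$ retain the $\lceil\kappa n\rceil$ largest singular values and their singular vectors. The pruned network $\widehat f$ uses $\widehat W_l$ in place of $W_l$ for $2\le l\le L-1$, as in Theorem 2 of Barsbey et al. (2021).

## 3 Compressibility under Singular Value Pruning

In this section we first describe the pruning error of a single layer, and then compute its $\ell_p$ norms.

### 3.1 The error is dense

The error $W-\widehat W$ has Frobenius norm of order $n^{1/\alpha+1/2}$. Our first result says that removing any polynomially small fraction of its entries leaves this exponent unchanged.

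**Theorem 1.** *For every $\varepsilon>0$, w.h.p., every set $S$ of at most $n^{2-\varepsilon}$ positions satisfies*
$$\|1_{S^c}(W-\widehat W)\|\ge n^{1/\alpha+1/2-\varepsilon}\qquad\text{and}\qquad\|1_{S^c}\widehat W\|\ge n^{1/\alpha+1/2-\varepsilon}.$$

The original matrix behaves differently. Outside its $O(n^{3/2})$ largest entries, its norm is only of order $n^{1/\alpha+1/2-\gamma/2}$. The dense component is therefore created by the truncation.

The proof resamples the small jumps of the weights. Because the spectral cutoff is sharp, a substantial part of the resulting change in $\widehat W$ comes from singular values very close to the cutoff. We show that this part is spread over almost all entries. The same sensitivity of sharp cutoffs underlies the orthogonality catastrophe of Anderson (1967).

### 3.2 The threshold

**Theorem 2.** *For $0<p\le2$,*
$$\frac{\|W-\widehat W\|_p}{\|W\|_p}\approx n^{\frac{2}{\max(p,\alpha)}-\frac1\alpha-\frac12}.$$
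*Moreover, this ratio tends in probability to $0$ for every $p\ge p_\alpha$, and to $\infty$ for every $0<p<p_\alpha$.*

The threshold does not depend on $\kappa$. For $\alpha<p<p_\alpha$, the truncated SVD is a worse approximation than the zero matrix. The rank constraint is not the cause: in this range, node pruning achieves a vanishing error with the same rank.

## 4 The Output of the Pruned Network

We now turn from the weights to the function they compute.

**Theorem 3.** *Fix $L\ge3$ and $\mathbf x\ne0$.*

*(i) The output is amplified:*
$$\|\widehat f(\mathbf x)\|/\|f(\mathbf x)\|\approx n^{\gamma\lfloor (L-1)/2\rfloor}.$$

*(ii) Let $y$ and $\widehat y$ be the last hidden activations of the two networks. Then*
$$\big(f(\mathbf x)/\|y\|_\alpha,\ \widehat f(\mathbf x)/\|\widehat y\|_\alpha\big)$$
*converges in law to a vector of $2d_Y$ independent copies of $\xi$. In particular, the two networks predict the same label with probability tending to $1/d_Y$.*

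The exponent grows at every second layer. A pruned layer turns a spiky activation vector into a flat one, whose $\ell_\alpha$ norm is $n^\gamma$ times too large. The next layer turns it back into a spiky vector of the inflated size.

Theorem 3 is compatible with the perturbation bound of Barsbey et al. (2021, Lemma 1). That bound is proportional to $\prod_l\|W_l\|$, which here exceeds the output by a power of $n$. The theorem is also compatible with their experiments, since the effect grows slowly when $\alpha$ is near $2$. For $\alpha=1.9$ and $n=2048$, the factor $n^\gamma$ is about $1.2$.

## 5 Conclusion

We determined the $\ell_p$ norms in which singular value pruning compresses a stable layer, and the exact exponent by which it distorts a deep network. Our results concern independent weights, square layers and a fixed rank ratio. They make no claim about trained networks of moderate width. The case $\alpha\le1$ remains open. Since heavy-tailed matrices can have localized eigenvectors for small $\alpha$ (Bordenave and Guionnet, 2013), the threshold there may depend on $\kappa$.

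# Appendix

The appendix has two parts:

- Section A collects known facts and proves Theorems 1–3.
- Section B proves the three technical lemmas stated along the way.

## A Proofs of the Main Results

Write $A=n^{-1/\alpha}W$ and $R=A-\widehat A$. For nonreal $z$, put
$$H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad G=G(z)=(H-z)^{-1},\qquad m(z)=\mathbb E\,G_{11}(z).$$
The $2n$ indices form two sides, and all indices are equivalent in law. We write $k\sim l$ when $k,l$ lie on opposite sides, and set $E_{kl}=e_ke_l^\top+e_le_k^\top$. We repeatedly use the Ward identity $\|Ge_k\|^2=\operatorname{Im}G_{kk}/\operatorname{Im}z$. An event is *overwhelming* if it fails with probability $O(e^{-n^c})$.

### A.1 Existing Theoretical Results

**(F1) Singular values.** The empirical singular value distribution of $A$ converges weakly, in probability, to a nonrandom probability measure with a density on $(0,\infty)$ (Belinschi et al., 2009, Theorem 1.10). In particular, $\|R\|_{\rm op}=O_P(1)$ and $\|R\|=O_P(\sqrt n)$.

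**(F2) Small jumps.** For $\delta>0$, the Lévy–Itô decomposition gives $H=H_0+V$ with independent summands of the same block form. The $n^2$ free entries of $V$ are i.i.d. copies of a symmetric variable $v$ with Lévy measure $n^{-1}1_{|a|\le\delta}\Pi(da)$. With $\sigma^2=\alpha\delta^{2-\alpha}/(2-\alpha)$,
$$\mathbb Ev^2=\sigma^2/n,\qquad \mathbb Ev^4\le\delta^2\sigma^2/n+3\sigma^4/n^2.$$
There is an independent variable $U$ with $|U|\le\delta$ such that, for every $C^1$ function $\Phi$ with bounded derivative,
$$\mathbb E[v\Phi(v)]=\frac{\sigma^2}n\mathbb E\Phi'(v+U),\qquad \operatorname{Var}\Phi(v)\le\frac1n\int_{|a|\le\delta}\mathbb E|\Phi(v+a)-\Phi(v)|^2\,\Pi(da).$$
These follow from the Mecke formula and the Poisson Poincaré inequality (Last and Penrose, 2017, Theorems 4.1 and 18.7).

**(F3) Concentration.** Changing one row of $A$ changes $G$ by a matrix of rank at most two and trace norm at most $4/\operatorname{Im}z$. Suppose that $\operatorname{Im}z\ge n^{-1/20}$. By McDiarmid's inequality, the average of $G_{kk}$ over either side is within $n^{-1/4}$ of its mean, with overwhelming probability. The same holds for the resolvent of $H_0$.

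**(F4) Signed sums.** If $N$ vectors in a normed space have norm at least one, their sum with independent uniform signs lies in any given open unit ball with probability at most $2^{-N}\binom{N}{\lfloor N/2\rfloor}$ (Kleitman, 1970).

**(F5) Stable vectors.** Given $y$ independent of $A$, the vector $Ay$ has the law of $n^{-1/\alpha}\|y\|_\alpha\boldsymbol\xi$, where $\boldsymbol\xi$ consists of $n$ independent copies of $\xi$. The truncated weak law of large numbers gives, in probability,
$$\|\boldsymbol\xi\|_\alpha^\alpha\sim n\log n,\qquad \|\phi(\boldsymbol\xi)\|_\alpha^\alpha\sim\tfrac12n\log n.$$
For $\varepsilon\in(0,1)$, deleting the $\lfloor n^{1-\varepsilon}\rfloor$ largest terms of the second sum leaves at most $\varepsilon n\log n$ w.h.p.

### A.2 Proof of Theorem 1

We need two resolvent estimates. In both, $J\subset(0,\infty)$ is compact and $n$ is large.

**Lemma 1.** *If $\operatorname{Re}z\in J$ and $\operatorname{Im}z\ge n^{-1/20}$, then $|m(z)|\le C$. If also $\operatorname{Im}z\le c$, then $\operatorname{Im}m(z)\ge c$.*

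**Lemma 2.** *Let $\beta=(\alpha-1)/3$, $\varepsilon\in(0,\frac12)$ and $\eta=n^{-\varepsilon/20}$. Uniformly for $z\in J+i\eta$,*
$$\mathbb E\sum_{i,j}|G_{ij}|^2\,1\{|G_{ij}|>n^{-1/2+\varepsilon}\}\le Cn\eta^{\beta-1}.$$

Without the indicator, the sum has order $n/\eta$. Lemma 2 thus places almost all the mass of $G$ on entries of size at most $n^{-1/2+\varepsilon}$.

**Step 0: reduction.** Let $N(t)$ count the singular values of $A$ above $t$. Since $\mathbb EN(t)$ is continuous, we may choose $t=t_n$ with $\mathbb EN(t)=\lceil\kappa n\rceil$. By (F1), $t_n$ stays in a compact subset of $(0,\infty)$.

Let $A_t$ retain the singular values above $t$. Changing a row changes $N(t)$ by at most one, so $\operatorname{Var}N(t)\le n$. The singular values on which $A_t$ and $\widehat A$ differ are at most $\max(t,\|R\|_{\rm op})$. Hence
$$\|\widehat A-A_t\|=O_P(n^{1/4}).\tag{1}$$
By Markov's inequality, $A$ has $O_P(n^{3/2})$ entries of modulus above $n^{-1/(2\alpha)}$, and its other entries have norm $O_P(n^{(1-\gamma)/2})$.

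Put $g(s)=s1_{|s|>t}$, so that the blocks of $g(H)$ are $A_t$ and $A_t^\top$. Fix $\varepsilon\in(0,1/16)$. Call $H$ *sparse-approximable* if $g(H)$ lies within Frobenius distance $n^{1/2-16\varepsilon}$ of a matrix with at most $n^{2-16\varepsilon}$ nonzero entries. By the preceding estimates, both claims of the theorem follow if this event has vanishing probability for every such $\varepsilon$.

Let $\eta=n^{-\varepsilon/20}$ and choose $\delta$ in (F2) so that $\sigma=\eta^4$. Then $\sigma^2\ge n^{-1/20}$, and $\delta=o(\sigma^2)$ because $\alpha>1$. Take independent copies $V_1,V_2$ of the small-jump matrix, and set
$$H_a=H_0+V_a\quad(a=1,2),\qquad D=H_1-H_2,\qquad\Delta=g(H_1)-g(H_2).$$

**Step 1: $\|\Delta\|=O_P(\sqrt n\,\sigma\log n)$.** Put $h(s)=s-g(s)$. Since $\|D\|=O_P(\sqrt n\sigma)$, it suffices to bound $h(H_1)-h(H_2)$. Define
$$\tilde h(s)=\frac1{2\pi i}\int_{\mathcal C}\frac{z\,dz}{z-s},\qquad \mathcal C=\{|z|=t,\ |\operatorname{Im}z|\ge\sigma^2\}.$$
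For $|s|\ne t$, integrating over the full circle gives $h(s)$. Each omitted arc contributes at most $C\sigma^2/\big||s|-t\big|$. It also contributes at most $C$: its endpoints are conjugate, so only the argument of $z-s$ contributes to the increment of $\log(z-s)$. Therefore
$$|h(s)-\tilde h(s)|^2\le \frac{C\sigma^4}{\sigma^4+(|s|-t)^2}.$$
The spectrum of $H$ is symmetric, so Lemma 1 at $t+i\sigma^2$ gives $\mathbb E\|h(H)-\tilde h(H)\|^2\le Cn\sigma^2$.

Let $r_k(z)=\|G(z)e_k\|$. For $z\in\mathcal C$ and $|a|\le\delta$, adding $aE_{kl}$ to $H$ at most doubles each $r_k$. By the resolvent identity, it then changes $G$ by at most $4|a|r_kr_l$ in Frobenius norm. Moreover, $\mathbb E\|G(z)\|^4\le C(n/\operatorname{Im}z)^2$ on $\mathcal C$. This follows from Lemma 1, (F3) and symmetry when $|\operatorname{Re}z|\ge t/2$, and is trivial otherwise. The Efron–Stein inequality given $H_0$, (F2) and Minkowski's inequality yield
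$$\mathbb E\|\tilde h(H_1)-\tilde h(H_2)\|^2\le\frac{C\sigma^2}n\sum_{k\sim l}\mathbb E\Big(\int_{\mathcal C}r_kr_l\,|dz|\Big)^2\le\frac{C\sigma^2}n\Big(\int_{\mathcal C}\frac{n\,|dz|}{|\operatorname{Im}z|}\Big)^2.$$
The right side is at most $Cn\sigma^2\log^2n$.

**Step 2: smooth functions barely move.** Let $\chi,\chi'$ be bounded by one, with Fourier transforms satisfying $\int|u\hat\chi(u)|\,du\le C/\eta$, and likewise for $\chi'$. Duhamel's formula gives, in every Schatten norm $\|\cdot\|_{(q)}$,
$$\|\chi(H_a)-\chi(H_0)\|_{(q)}\le C\|V_a\|_{(q)}/\eta.$$
By (F2), $\mathbb E\operatorname{tr}V_a^2\le Cn\sigma^2$ and $\mathbb E\operatorname{tr}V_a^4\le Cn\sigma^4$. Taking $q=2$, and then $q=4$ with Hölder's inequality, we obtain
$$\|\chi(H_a)-\chi(H_0)\|=O_P(\sqrt n\,\eta^3),\tag{2}$$
$$\|\chi(H_1)D\chi'(H_2)-\chi(H_0)D\chi'(H_0)\|=O_P(\sqrt n\,\sigma\eta^3).\tag{3}$$

**Step 3: a test matrix correlated with $\Delta$.** Let
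$$F(s)=\frac{\eta^2}{(s-t)^2+\eta^2},\qquad T=F(H_1)\,D\,F(H_2).$$
Let $0\le\chi_\pm\le1$ be rescaled smooth bumps, supported in $(t,t+\eta)$ and $(t-\eta,t)$ respectively, and equal to one on the middle halves of these intervals. Step 2 applies to $F$ and $\chi_\pm$.

Denote the eigenpairs of $H_1$ and $H_2$ by $(\lambda_a,u_a)$ and $(\lambda'_b,u'_b)$. Then
$$\langle\Delta,T\rangle=\sum_{a,b}\big(g(\lambda_a)-g(\lambda_b')\big)(\lambda_a-\lambda_b')F(\lambda_a)F(\lambda_b')\langle u_a,u_b'\rangle^2.$$
Every term is nonnegative, since $g$ is nondecreasing. Keeping the pairs that straddle $t$ within distance $\eta$ gives
$$\langle\Delta,T\rangle\ge\frac t{8\eta}\|\chi_+(H_1)D\chi_-(H_2)\|^2.\tag{4}$$

Let $I$ be one of the two middle halves, with center $s_0$, and let $N_I$ count the eigenvalues of $H_1$ in $I$. For a constant $b\in(0,1)$, comparing Poisson kernels gives, for the resolvent of $H_1$,
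$$\operatorname{Im}\operatorname{tr}G(s_0+ib\eta)\le \frac{N_I}{b\eta}+17b\operatorname{Im}\operatorname{tr}G(s_0+i\eta).$$
For small $b$, Lemma 1 and (F3) imply $N_I\ge cn\eta$ w.h.p. By (2), the matrices $P=\chi_+(H_0)^2$ and $Q=\chi_-(H_0)^2$ then have trace at least $cn\eta$ w.h.p.

Given $H_0$, the variable $Z=\|\chi_+(H_0)D\chi_-(H_0)\|^2$ has mean
$$\mu=\frac{2\sigma^2}n\sum_{k\sim l}(P_{kk}Q_{ll}+P_{kl}Q_{kl})=\frac{\sigma^2}{n}\big(\operatorname{tr}P\operatorname{tr}Q+O(n)\big)\ge cn\sigma^2\eta^2.$$
Here sums run over ordered pairs, and we used that an eigenvector of $H_0$ with nonzero eigenvalue has half its mass on each side.

Furthermore, $Z$ is a quadratic form in the free entries of $D$, with a positive semidefinite matrix $K$ of operator norm at most two. Its conditional variance is therefore at most $C\,\mathbb Ev^4\operatorname{tr}K\le C\mu$. Since $\mu\to\infty$, we have $Z\ge\mu/2$ w.h.p. With (3) and (4), this gives
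$$\langle\Delta,T\rangle\ge cn\sigma^2\eta\quad\text{w.h.p.}\tag{5}$$

**Step 4: the test matrix is spread out.** Let $\lambda=n^{-1/2+\varepsilon}$, and obtain $B$ by clipping each entry of $F(H_0)$ to $[-\lambda,\lambda]$. Clipping is a nearest-point projection, and $F(H)=\eta\operatorname{Im}G(t+i\eta)$. So Lemmas 1 and 2, with (2), give
$$\|B\|\le\|F(H_0)\|=O_P(\sqrt{n\eta}),\qquad\|F(H_0)-B\|=O_P\big(\sqrt{n\eta^{1+\beta}}\big).$$
For $H_0$-measurable matrices $X,Y$,
$$\mathbb E\big[\|XDY\|^2\mid H_0\big]\le C\sigma^2\|X\|^2\|Y\|^2/n.$$
Together with (3), this yields
$$\|T\|=O_P(\sqrt n\,\sigma\eta),\qquad\|T-BDB\|=O_P(\sqrt n\,\sigma\eta^{1+\beta/2}).$$

Given $H_0$, each entry of $BDB$ combines $n^2$ independent centered variables with coefficients at most $2\lambda^2$. Its fourth moment is at most $Cn^2\lambda^8$, so $\|BDB\|_4=O_P(n^{2\varepsilon})$. Simultaneously for all $|S|\le2n^{2-16\varepsilon}$, Hölder's inequality gives
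$$\|1_S(BDB)\|\le|S|^{1/4}\|BDB\|_4=O_P(\sqrt n\,\eta^{40}).$$
Consequently $\|1_ST\|=O_P(\sqrt n\,\sigma\eta^{1+\beta/2})$, uniformly over these sets.

**Step 5: conclusion.** By (5), w.h.p. all such sets satisfy
$$cn\sigma^2\eta\le\|\Delta\|\,\|1_ST\|+\|1_{S^c}\Delta\|\,\|T\|.$$
Steps 1 and 4 show that the first term on the right is $o_P(n\sigma^2\eta)$. Thus, w.h.p.,
$$\min_S\|1_{S^c}\Delta\|\ge\sqrt n\,\eta^5>2n^{1/2-16\varepsilon}.$$
On this event, $H_1$ and $H_2$ cannot both be sparse-approximable. They are i.i.d. given $H_0$, so Jensen's inequality gives
$$\mathbb P(H\text{ is sparse-approximable})^2\le\mathbb P(H_1\text{ and }H_2\text{ are sparse-approximable})\to0.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

Let $0<p\le2$. Hölder's inequality and (F1) give $\|R\|_p=O_P(n^{2/p-1/2})$.

For the lower bound, let $S$ contain the $\lfloor n^{2-\varepsilon}\rfloor$ entries of $R$ of largest modulus. W.h.p., all other entries have modulus at most $n^{-1/2+\varepsilon}$. By Theorem 1,
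$$n^{1-2\varepsilon}\le\|1_{S^c}R\|^2\le n^{(-1/2+\varepsilon)(2-p)}\|R\|_p^p.$$
Since $\varepsilon$ is arbitrary,
$$\|R\|_p\approx n^{2/p-1/2}.\tag{6}$$
For $p\ge\alpha$, we have $\|A\|_\infty\le\|A\|_p\le\|A\|_\alpha$, and both ends are $\approx n^{1/\alpha}$. For $p<\alpha$, the law of large numbers gives $\|A\|_p\approx n^{2/p-1/\alpha}$. This proves the formula. For $p>2$, use $\|R\|_p\le\|R\|$.

It remains to treat $p=p_\alpha$. Since $n^{1/\alpha}/\|A\|_\infty=O_P(1)$, we need $\|R\|_p=o_P(n^{2/p-1/2})$. We may work along a subsequence on which $t_n$ converges. Fix $\varepsilon>0$. The functions $(s-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Hence, by (F1), some fixed linear combination $q$ of them satisfies $\|h(H)-q(H)\|\le\varepsilon\sqrt n$ w.h.p.

Delete the entries of $A$ of modulus below a constant $b$. This perturbation has expected squared norm at most $Cnb^{2-\alpha}$. Then delete the rows and columns whose remaining absolute sum exceeds a constant $K$. This perturbation has expected rank at most $C_bn/K$. Call the resulting block matrix $H'$. For small $b$ and large $K$, the resolvent identity gives $\|q(H)-q(H')\|\le\varepsilon\sqrt n$ with probability at least $1-\varepsilon$.

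Now $\|H'\|_{\rm op}\le K$, and each row of $H'$ has at most $K/b$ nonzero entries. Approximating $q$ by a polynomial on $[-K,K]$ and using (1), we find, with probability at least $1-\varepsilon-o(1)$, a set $S$ with $|S|\le C_\varepsilon n$ and $\|1_{S^c}R\|\le4\varepsilon\sqrt n$. Hence
$$\|R\|_p\le(C_\varepsilon n)^{1/p-1/2}\|R\|+4\varepsilon n^{2/p-1/2}.$$
The first term is $O_P(n^{1/p})$, which is negligible because $p<2$. $\blacksquare$

### A.4 Proof of Theorem 3

Let $s=s_n>0$ be deterministic, and let $y\in\mathbb R^n$ be random with $\|y\|_\alpha\approx s$. We call $y$

- *spiky at scale $s$* if, for every $\varepsilon\in(0,\gamma)$, w.h.p. at least $n^\varepsilon$ of its coordinates exceed $n^{-\varepsilon}s$;
- *flat at scale $s$* if $\|y\|\preceq n^{-\gamma}s$.

We will use Hölder's inequality in the form
$$\|1_Sy\|_\alpha\le|S|^\gamma\|y\|.\tag{7}$$

**Lemma 3.** *Let $y$ be independent of $A$. If $y$ is spiky at scale $s$, then $\phi(\widehat Ay)$ is flat at scale $n^\gamma s$. If $y$ is flat at scale $s$, then $\phi(\widehat Ay)$ is spiky at scale $s$.*

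**Part (i).** Multiply layers $1,\dots,L-1$ of both networks by $n^{-1/\alpha}$. Let $y_l$ and $\widehat y_l$ be the activations after layer $l$. By (F5), $\|y_l\|_\alpha\approx1$ for all $l$, and the tail of $\xi$ shows that $\widehat y_1=y_1$ is spiky at scale $1$.

By Lemma 3, $\widehat y_l$ is spiky for odd $l$ and flat for even $l$, at scale $s_l=n^{\gamma\lfloor l/2\rfloor}$. By stability, each output divided by the $\ell_\alpha$ norm of its last activation consists of $d_Y$ independent copies of $\xi$. This proves (i).

**Part (ii).** We claim that, for $l\ge2$ and $\varepsilon\in(0,1)$, there is a set $S_l$, determined by the first $l$ layers, such that
$$\|1_{S_l^c}y_l\|_\alpha^\alpha\le C\varepsilon\|y_l\|_\alpha^\alpha\ \text{ w.h.p.},\qquad\|1_{S_l}\widehat y_l\|_\alpha\preceq n^{-\gamma\varepsilon}s_l,\tag{8}$$
where $C$ does not depend on $\varepsilon$.

For even $l$, take the $\lfloor n^{1-\varepsilon}\rfloor$ largest coordinates of $y_l$, and apply (F5) and (7).

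For odd $l\ge3$, write $S,y,\widehat y$ for the objects at layer $l-1$, and $A$ for layer $l$. Let $S_l$ contain the $\lfloor n^{1-\varepsilon}\rfloor$ largest coordinates of $\phi(A1_Sy)$. Since $\phi$ is 1-Lipschitz,
$$\|1_{S_l^c}y_l\|_\alpha\le\|1_{S_l^c}\phi(A1_Sy)\|_\alpha+\|A1_{S^c}y\|_\alpha.$$
By (F5), this is w.h.p. at most $(C\varepsilon\log n)^{1/\alpha}\|y\|_\alpha$, which gives the first bound in (8). Also,
$$\|1_{S_l}\widehat y_l\|_\alpha\le\|1_{S_l}R\widehat y\|_\alpha+\|A1_S\widehat y\|_\alpha+\|1_{S_l}A1_{S^c}\widehat y\|_\alpha.$$
The first term is $\preceq n^{-\gamma\varepsilon}s_l$ by (7) and flatness. So is the second, by (F5) and (8) at layer $l-1$. Given the earlier layers, $S_l$ and $A1_{S^c}\widehat y$ depend on disjoint columns of $A$. The third term is therefore $\preceq n^{-\varepsilon/\alpha}s_l$. This proves (8).

Let $a,b$ be $y_{L-1},\widehat y_{L-1}$ normalized in $\ell_\alpha$. By (8), $\sum_i\min(a_i,b_i)^\alpha\to0$ in probability. Thus $a$ and $b$ are within $o_P(1)$ in $\ell_\alpha$ of the disjointly supported vectors $a1_{a\ge b}$ and $b1_{a<b}$. Given the hidden layers, $W_L$ maps these two vectors to independent stable vectors whose scales tend to that of $\xi$. The images of the remainders tend to zero.

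This proves the joint convergence. The limiting labels are almost surely unique, independent and uniform, so they agree with probability $1/d_Y$. $\blacksquare$

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

We use the fixed-point equation of Ben Arous and Guionnet (2008). Its approximate form is derived as in Bordenave and Guionnet (2013, Section 3), adapted to our block matrix. We may assume $\eta:=\operatorname{Im}z\le1$.

On the cone $\mathcal K=\{Y:|\arg Y|\le\pi\alpha/4\}\cup\{0\}$, define, for $s\in\{\alpha/2,1\}$,
$$\Phi_s(z,Y)=\frac1{\Gamma(s)}\int_0^\infty u^{s-1}e^{iuz-u^{\alpha/2}Y}du.$$
Rotate the integration ray to $\arg u=\theta$, where $0<\theta<\pi/\alpha-\pi/2$. On this ray, $\operatorname{Re}(u^{\alpha/2}Y)\ge0$ and $|e^{iuz}|\le e^{-|u|\operatorname{Re}z\sin\theta}$. So $\Phi_s$ extends to a bounded continuous function on $\{\operatorname{Re}z\in J,\ \operatorname{Im}z\ge0\}\times\mathcal K$, uniformly Lipschitz in $Y$.

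**The approximate equation.** Let $a$ be the first row of $A$, and let $G^\circ$ be the resolvent when this row is set to zero. Schur's formula gives
$$-iG_{11}=(-iz-ia^\top G^\circ a)^{-1}.$$
Truncating the $a_l$ at $n^{1/4}$ changes them with probability $O(n^{-1/4})$. After truncation, $\sum_{k\ne l}a_ka_lG^\circ_{kl}$ has second moment at most $Cn^{-1/2}\eta^{-2}$. With or without this sum, the denominator has real part at least $\eta$. Putting $w_l=-iG^\circ_{ll}$, we get
$$\mathbb E(-iG_{11})^s=\mathbb E\Big(-iz+\sum_la_l^2w_l\Big)^{-s}+O(n^{-1/4}\eta^{-3}).$$

For $\zeta>0$ and an independent standard Gaussian $N$,
$$\mathbb Ee^{-\zeta a_l^2}=\mathbb Ee^{i\sqrt{2\zeta}Na_l}=\mathbb Ee^{-\zeta^{\alpha/2}\tau/n},$$
where $\tau$ is a constant multiple of $|N|^\alpha$. Equality of the outer terms extends analytically to $\operatorname{Re}\zeta\ge0$. Using $\zeta^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-u\zeta}du$ and independent copies $\tau_l$, we obtain
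$$\mathbb E(-iG_{11})^s=\mathbb E\,\Phi_s\Big(z,\frac1n\sum_l\tau_lw_l^{\alpha/2}\Big)+o(1).$$

The second argument is within $o(1)$ in $L^1$ of $Y_n:=\mathbb E\tau\cdot\mathbb E(-iG_{11})^{\alpha/2}$. Indeed, its variance given $G^\circ$ is $O(\eta^{-2}/n)$. Next, replacing $w^{\alpha/2}$ by $(w+n^{-1/20})^{\alpha/2}$ costs $o(1)$ uniformly, and the latter function is $n^{1/20}$-Lipschitz on $\operatorname{Re}w\ge0$. By the trace norm bound in (F3), changing or removing a row moves the resulting average by $O(n^{-9/10})$. The Efron–Stein inequality completes this step. Hence, uniformly in $z$,
$$Y_n=\mathbb E\tau\cdot\Phi_{\alpha/2}(z,Y_n)+o(1),\qquad-im(z)=\Phi_1(z,Y_n)+o(1).$$
In particular, $Y_n$ and $m(z)$ are bounded.

**Positivity.** If the lower bound failed, a subsequence would give $t\in J$ and $Y\in\mathcal K$ with
$$Y=\mathbb E\tau\cdot\Phi_{\alpha/2}(t,Y),\qquad\operatorname{Re}\Phi_1(t,Y)=0.$$
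Write $Y=b_+e^{-i\pi\alpha/4}+b_-e^{i\pi\alpha/4}$ with $b_\pm\ge0$.

If $b_-=0$, the ray can be rotated to $\arg u=\pi/2$. This shows that $\Phi_{\alpha/2}(t,Y)$ is a positive multiple of $e^{i\pi\alpha/4}$, contradicting the first equation.

If $b_->0$, then $e^{-u^{\alpha/2}Y}$, for $u>0$, is the characteristic function of $b_+^{2/\alpha}Z_+-b_-^{2/\alpha}Z_-$, where $Z_\pm$ are independent standard positive $\alpha/2$-stable variables. This variable has a positive density on $(-\infty,0)$. By Fourier inversion, its density at $-t$ is $\operatorname{Re}\Phi_1(t,Y)/\pi$, contradicting the second equation. $\blacksquare$

### B.2 Proof of Lemma 2

We bound the mass of $G$ above one threshold by its mass above a much larger threshold, and iterate.

Apply (F2) with $\delta$ chosen so that $\sigma^2=\eta^{1-\beta}$. Then
$$\vartheta:=\delta/\eta\le C\eta^{2\beta/(2-\alpha)}\le C\eta^{2\beta}.$$
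The ordering $\delta\ll\eta\ll\sigma^2$ requires $\alpha>1$, and is also used by Aggarwal et al. (2021). Following the subordination relation of Pastur (1972), put
$$\omega=z+\sigma^2m(z),\qquad G^0=(H_0-\omega)^{-1}.$$
Lemma 1 gives $\operatorname{Im}\omega\ge\max(\eta,c\sigma^2)$.

Fix $j$ and write $x=Ge_j$. Then $\mathbb E\|x\|^2\le C/\eta$, and $\|G\|^2\le Cn/\eta$ with overwhelming probability. The resolvent expressions estimated below are polynomially bounded in $n$. Complements of overwhelming events therefore contribute $o(1)$ to their expectations.

**Step 1: integration by parts.** Let $w:\mathbb C^{2n}\to\mathbb C^{2n}$ be $C^1$ as a real map, with Lipschitz constant $\ell\le C$ and $\|w(0)\|\le1$. Put $u=G^0w(x)$. Since $(H_0-\omega)x=e_j-Vx-\sigma^2mx$,
$$w(x)^\top x=u_j-u^\top Vx-\sigma^2m\,u^\top x.\tag{9}$$
For a given pair $k\sim l$, let $\partial$ denote differentiation of $V$ in the direction $E_{kl}$. Let a prime denote evaluation at $V+UE_{kl}$, with $H_0$ fixed. Then $\partial x=-x_lGe_k-x_kGe_l$, and (F2) gives
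$$\mathbb E\,u^\top Vx=\frac{\sigma^2}n\sum_{k\sim l}\mathbb E\big[u_k'\,\partial x_l'+x_l'\,\partial u_k'\big].$$

Put $r_k=\|Ge_k\|\le1/\eta$ and $\rho=r_k|x_l|+r_l|x_k|$, so that $\|\partial x\|\le\rho$. The identity $G'-G=-UG'E_{kl}G$ gives, for every $i$,
$$\|(G'-G)e_i\|\le\vartheta r_i,\qquad|G'_{li}-G_{li}|\le2\delta r_lr_i,\qquad\|x'-x\|\le2\delta\rho.$$
Consequently,
$$\|\partial x'-\partial x\|\le C\vartheta\rho,\qquad|\partial x_l'-\partial x_l|\le C\delta r_l\rho.$$
Let $\mathcal R_{kl}=x_l\big(G^0\,Dw(x')[\partial x]\big)_k$, where $Dw$ is the real derivative. The last bounds imply
$$\big|u_k'\partial x_l'+x_l'\partial u_k'-u_k\partial x_l-\mathcal R_{kl}\big|\le C\big(\delta|u_k|r_l\rho+\delta\ell\sigma^{-2}\rho^2+\vartheta\ell\,|x_l|\,\|G^0e_k\|\rho\big).$$
We sum this using Cauchy–Schwarz and $\sum_{k\sim l}\rho^2\le4\|G\|^2\|x\|^2$.

Also, by (F3), with overwhelming probability,
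$$\frac1n\sum_{k\sim l}u_k\partial x_l=-\frac1n\sum_{k\sim l}u_k(G_{ll}x_k+G_{lk}x_l)=-m\,u^\top x+O(n^{-1/4}\eta^{-3}).$$
This cancels the last term of (9). We arrive at
$$\mathbb E\,w(x)^\top x=\mathbb Eu_j-\frac{\sigma^2}n\sum_{k\sim l}\mathbb E\mathcal R_{kl}+\mathcal E,\tag{10}$$
$$|\mathcal E|\le C\vartheta\,\mathbb E\Big[\sigma^2\|u\|\|x\|+\ell\|x\|^2+\ell\,\frac{\sigma^2\|G^0\|}{\sqrt{n\eta}}\|x\|^2\Big]+o(1).$$

**Step 2: the size of $G^0$.** Take $w\equiv e_j$, so that $\ell=0$ and $\mathcal R_{kl}=0$. Put $b^2=\mathbb E\|G^0e_j\|^2$. The Ward identity and (10) give
$$c\sigma^2b^2\le\operatorname{Im}\mathbb EG^0_{jj}\le C+C\vartheta\sigma^2b\,\eta^{-1/2}\le C+C\sigma b.$$
Thus $b\le C/\sigma$. By (F3), $\|G^0\|\le C\sqrt n/\sigma$ with overwhelming probability.

**Step 3: the mass above a threshold.** Fix a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. For $\lambda\ge\frac12n^{-1/2+\varepsilon}$, put
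$$M(\lambda)=\frac1{2n}\sum_{i,k}|G_{ik}|^2\psi(|G_{ik}|/\lambda),\qquad\bar M(\lambda)=\mathbb EM(\lambda).$$

We first show that $M(\lambda)$ concentrates. The function $\zeta\mapsto|\zeta|^2\psi(|\zeta|/\lambda)$ has bounded second derivatives, and its gradient is at most $C|\zeta|1_{|\zeta|>\lambda}$. The matrix of its gradients at the entries of $G$ thus has absolute row and column sums at most $C/(\lambda\eta^2)$, which also bounds its operator norm. By the trace norm bound in (F3), changing a row of $A$ changes $M(\lambda)$ by at most $Cn^{-1/2-\varepsilon}\eta^{-3}$. McDiarmid's inequality gives
$$M(\lambda)\le\bar M(\lambda)+1\quad\text{with overwhelming probability.}\tag{11}$$

Now take $w_i(x)=\bar x_i\psi(|x_i|/\lambda)$ in (10). The left side equals $\bar M(\lambda)$. Since $\psi^2\le\psi$ and $\|u\|\le C\sigma^{-2}\|x\|$, Step 2 gives
$$|\mathbb Eu_j|\le C\sigma^{-1}\bar M(\lambda)^{1/2},\qquad|\mathcal E|\le C\vartheta\eta^{-1-\beta/2}+o(1)\le C\sigma^{-2}.\tag{12}$$
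Furthermore,
$$|\mathcal R_{kl}|\le C\sum_i\big(\underbrace{|x_l|^2|G^0_{ki}||G_{ik}|}_{\rm I}+\underbrace{|x_k||x_l||G^0_{ki}||G_{il}|}_{\rm II}\big)\,1\{|x_i'|>\lambda\}.$$

**Step 4: the remainder.** From $x'-x=-UGE_{kl}x'$ we get
$$|x_i'-x_i|\le4\delta\max(|G_{ik}|,|G_{il}|)\max(|x_k|,|x_l|).$$
Both maxima are at most $1/\eta$. Put $\lambda'=\lambda/(16\vartheta)\ge\lambda$. If $|x_i'|>\lambda$, then either $|x_i|>\lambda/2$, or both maxima exceed $2\lambda'$.

Call an entry of $G$, and hence of $x$, *large* if its modulus exceeds $\lambda/2$. Each column has at most $N_0=16n^{1-2\varepsilon}\eta^{-2}$ large entries. All rows and columns of $G$ and $G^0$ have norm at most $1/\eta$. Cauchy–Schwarz gives the following bounds for sums over $(i,k,l)$.

- Terms of either type with $x_i$ large sum to at most $CN_0\eta^{-4}$.
- Terms II with $x_k$ or $x_l$ large sum to at most $C\sqrt{nN_0}\,\eta^{-4}$. Here we sum over $i$ first.
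- Terms I with $x_k$ large sum to at most $N_0\eta^{-4}$, again summing over $i$ first.
- Terms I with $G_{il}$ large sum to at most $N_0\eta^{-4}$. Here we sum over $k$ first.

After division by $n$, these contributions are $O(n^{-\varepsilon}\eta^{-5})=o(1)$.

The only terms left are of type I, with $|x_l|>2\lambda'$ and $|G_{ik}|>2\lambda'$. Their sum is at most
$$\Big(\sum_l|x_l|^2\psi(|x_l|/\lambda')\Big)\,\|G^0\|\,\big(2nM(\lambda')\big)^{1/2}.$$
By Step 2 and (11),
$$\frac{\sigma^2}n\sum_{k\sim l}\mathbb E|\mathcal R_{kl}|\le C\sigma\big(\bar M(\lambda')+1\big)^{3/2}+o(1).\tag{13}$$

**Step 5: iteration.** Put $X(\lambda)=\sigma^2\bar M(\lambda)$. Equations (10), (12) and (13) give
$$X(\lambda)\le C\sqrt{X(\lambda)}+C\big(1+X(\lambda')\big)^{3/2},$$
and hence $X(\lambda)\le C(1+X(\lambda'))^{3/2}$.

We have $X(\lambda)=0$ for $\lambda\ge1/\eta$, and $\lambda'/\lambda$ is at least a fixed positive power of $n$. A number of iterations bounded independently of $n$ therefore gives $X(\frac12n^{-1/2+\varepsilon})\le C$. Since $\sigma^{-2}=\eta^{\beta-1}$, the lemma follows. $\blacksquare$

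### B.3 Proof of Lemma 3

In both cases, (F5) gives $\|Ay\|\le\|Ay\|_\alpha\approx s$.

**Flat input.** We have $\|Ry\|\preceq n^{-\gamma}s$, so (7) gives $\|\widehat Ay\|_\alpha\preceq s$. Fix $\varepsilon\in(0,\gamma)$. W.h.p., $Ay$ has $n^{\alpha\varepsilon+o(1)}\ge n^\varepsilon$ coordinates above $2n^{-\varepsilon}s$, while $\|Ry\|_\infty\le n^{-\varepsilon}s$. The corresponding coordinates of $\phi(\widehat Ay)$ exceed $n^{-\varepsilon}s$. Since $\varepsilon$ is arbitrary, this also gives the lower bound on the $\ell_\alpha$ norm.

**Spiky input.** We have $\|\widehat Ay\|\le\|Ay\|\preceq s$. By (7), it remains to show that $n^\gamma s\preceq\|\phi(\widehat Ay)\|_\alpha$.

Fix $\varepsilon\in(0,\gamma)$. By (6), $\|R\|_\alpha^\alpha\approx n^{1+\alpha\gamma}$, while every column satisfies $\|Re_j\|_\alpha\le n^\gamma\|R\|_{\rm op}$. So w.h.p. at least $n^{1-\varepsilon/2}$ columns have $\ell_\alpha$ norm at least $n^{\gamma-\varepsilon/2}$.

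Given its size, the set of these columns is uniform and independent of $y$. By Chebyshev's inequality for the hypergeometric law, w.h.p. it contains at least $n^{\varepsilon/2}/2$ indices with $y_j>n^{-\varepsilon}s$.

The law of $R$ is invariant under independent sign changes of its columns. Applying (F4) in $\ell_\alpha$ to the corresponding vectors $y_jRe_j$, with all other signs fixed, gives
$$\|Ry\|_\alpha\ge n^{\gamma-2\varepsilon}s\quad\text{w.h.p.}$$
Since $\varepsilon$ is arbitrary and $\|Ay\|_\alpha\preceq s$, it follows that $\|\widehat Ay\|_\alpha\approx n^\gamma s$.

Finally, the law of $\widehat A$ is invariant under sign changes of its rows. The coordinates of $\widehat Ay$ therefore have independent uniform signs, given their moduli. As $\|\widehat Ay\|_\infty/\|\widehat Ay\|_\alpha\to0$ in probability, Chebyshev's inequality gives
$$\|\phi(\widehat Ay)\|_\alpha^\alpha=\big(\tfrac12+o_P(1)\big)\|\widehat Ay\|_\alpha^\alpha.\qquad\blacksquare$$
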